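# Necessary and Sufficient Conditions for Linear Convergence of Non-convex Sparse Regularisation with Piecewise Analytic Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Tikhonov regularisation of linear equations on $\ell^2$ with a separable, possibly non-convex penalty term that is lower semi-continuous, coercive, and of at least linear growth at zero. Grasmair's linear convergence theorem for such penalties requires an infinite slope at zero and the injectivity of the operator on the support of the solution. We replace these assumptions by necessary and sufficient ones, provided the penalty function, at zero and at each coefficient of the solution, is analytic or has a corner of increasing slope with analytic or infinitely steep sides. The rate is then linear for every parameter choice $\alpha$ proportional to the noise level $\delta$, if and only if the solution is sparse, is the unique solution of minimal penalty, satisfies a source condition, and the leading non-linear Taylor terms of the penalty do not cancel along any critical direction. If only the last condition fails, the worst case error is at least of order $\sqrt\delta$ whenever $\alpha/\delta$ is small enough, and this exponent can be attained. We also give a sufficient condition that needs no analyticity and contains Grasmair's theorem.

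**MSC:** 65J20, 47A52.

**Keywords:** Tikhonov regularisation, sparsity, convergence rates, converse results.

## 1 Introduction

Sparse solutions of a linear equation $Ax=y$ can be recovered from noisy data $y^\delta$ by minimising a functional
$$\|Ax-y^\delta\|^2+\alpha\sum_\lambda w_\lambda\phi(x_\lambda),$$
where $\phi$ has a corner, a cusp, or a jump at zero. For general non-convex $\phi$, Grasmair [7] has shown that the error is of the order of the noise level under two main assumptions: $\phi$ has infinite slope at zero, and $A$ is injective on the support of the unique, sparse solution of minimal penalty.

This paper asks what happens without these assumptions. The injectivity cannot simply be omitted, as there is a two-dimensional example where the rate drops to $\sqrt\delta$. It is also far from necessary, since the rate can be linear although the penalty is flat to arbitrarily high order on the solution set.

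For piecewise analytic $\phi$ we show that the deciding property is whether the summands of the penalty cancel each other along the kernel of $A$. This leads to a characterisation of linear convergence. The sufficiency part rests on an argument that needs almost no regularity of $\phi$, and it removes the injectivity assumption for several common penalties.

## 2 Overview of the Results

Let $\Lambda$ be countable, let $Y$ be a real Hilbert space, and let $A\colon\ell^2=\ell^2(\Lambda)\to Y$ be bounded and linear. We write $\|\cdot\|$ for the norms of $\ell^2$ and $Y$, and $e_\lambda$ for the unit sequences. Given weights $w_\lambda>0$ and $\phi\colon\mathbb R\to[0,+\infty]$, set
$$\mathcal R(x)=\sum_\lambda w_\lambda\phi(x_\lambda),\qquad \mathcal T_\alpha(x,y)=\|Ax-y\|^2+\alpha\mathcal R(x).$$
The following conditions from [7] are assumed **throughout the paper**.

- **C1** $\phi$ is lower semi-continuous and $\phi(0)=0$.
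- **C2** $\phi(t)\to+\infty$ as $|t|\to\infty$.
- **C3′** $\inf_\lambda w_\lambda>0$, and $\phi(t)\ge C|t|/(1+|t|)$ for some $C>0$ and all $t$.

In particular, there is $c_0>0$ with
$$w_\lambda\phi(t)\ge c_0|t|\qquad\text{for } |t|\le1 \text{ and } \lambda\in\Lambda,\tag{1}$$
so that every $x\in\ell^2$ of finite penalty lies in $\ell^1$.

We use three facts from [7, Props. 3.1, 4.1, 4.3], which hold under these conditions. The functional $\mathcal R$ is lower semi-continuous. Every $\mathcal T_\alpha(\cdot,y)$ has a minimiser. If $Ax=y$ has a unique $\mathcal R$-minimising solution, of finite penalty, and if $\alpha_k\to0$ and $\|y^{(k)}-y\|^2/\alpha_k\to0$, then minimisers of $\mathcal T_{\alpha_k}(\cdot,y^{(k)})$ converge to this solution in $\ell^2$.

Fix any solution $x^\dagger$ of $Ax=y$ with $\mathcal R(x^\dagger)<\infty$, and let $\Omega=\operatorname{supp}(x^\dagger)$. A sequence is *sparse* if its support is finite. For $p=1,2$ let
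$$H_p(\alpha,\delta)=\sup\bigl\{\|x-x^\dagger\|_{\ell^p}: x\in\arg\min\mathcal T_\alpha(\cdot,y^\delta),\ \|y^\delta-y\|\le\delta\bigr\}.$$
We are interested in the estimate
$$H_1(\alpha,\delta)\le C\Bigl(\alpha+\frac{\delta^2}{\alpha}\Bigr)\qquad\text{for all sufficiently small }\alpha>0\text{ and }\delta^2/\alpha>0.\tag{L}$$
Up to the value of the constants, the conclusion of [7, Thm. 5.1] is (L) with the smaller quantity $H_2$ in place of $H_1$.

For $\phi(t)<\infty$ define $d\phi(t;0)=0$ and, for $a\neq0$,
$$d\phi(t;a)=\liminf_{s\to0^+}\frac{\phi(t+sa)-\phi(t)}{s}.$$
The side $\sigma\in\{\pm1\}$ of $t$ is *steep* if $d\phi(t;\sigma)=+\infty$. It is *analytic* if $s\mapsto\phi(t+\sigma s)$ agrees on some interval $[0,\varepsilon]$ with a function that is real analytic near $0$. We say that $\phi$ has a *corner* at $t$ if each side is steep or analytic and $d\phi(t;1)+d\phi(t;-1)>0$. We use two regularity conditions, of which the second implies the first.

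- **S1** $d\phi(x^\dagger_\lambda;\pm1)>-\infty$ for every $\lambda$.
- **S2** At $0$ and at every $x^\dagger_\lambda$, the function $\phi$ is real analytic or has a corner.

Condition S2 admits $|t|^p$ for $0<p\le1$, $\log(1+|t|)$, jumps at zero, and positivity and box constraints. Condition C4 of [7], in the form in which it is used there, demands S1 at all points of the domain of $\phi$ and that both sides of $0$ be steep.

Let $x^\dagger$ be sparse and let S1 hold. We call $v\in\ell^2$ a *critical direction* if
$$Av=0\qquad\text{and}\qquad d\mathcal R(v):=\sum_\lambda w_\lambda\,d\phi(x^\dagger_\lambda;v_\lambda)\le0 .$$
The sum is well defined, because its terms are non-negative outside $\Omega$. No non-zero coefficient of a critical direction points to a steep side. The *source condition* requires the existence of $\omega\in Y$ with
$$\sigma(A^*\omega)_\lambda\le w_\lambda\,d\phi(x^\dagger_\lambda;\sigma)\qquad\text{for all }\lambda\in\Lambda,\ \sigma\in\{\pm1\}.\tag{2}$$

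If S2 holds and $v\ne0$ is a sparse critical direction, then for small $s\ge0$ we have expansions
$$w_\lambda\phi(x^\dagger_\lambda+sv_\lambda)=\sum_{j\ge0}a_{\lambda,j}s^j,\qquad\lambda\in\operatorname{supp}(v).$$
The *order* $m(v)$ is the least $j\ge2$ such that $a_{\lambda,j}\ne0$ for some $\lambda$, and $m(v)=\infty$ if there is no such $j$. For finite order let $q(v)=\sum_\lambda a_{\lambda,m(v)}$. We say that $v$ *cancels* if $m(v)<\infty$ and $q(v)=0$.

Our main result is Theorem 5.3. Under S2, the estimate (L) holds if and only if $x^\dagger$ is sparse, is the unique $\mathcal R$-minimising solution, satisfies (2), and no critical direction cancels. If only the last condition fails, then $H_2(\alpha,\delta)\ge\kappa\sqrt\delta$ for small $\delta$ and $\alpha\le\theta\delta$, provided $\theta\|\omega\|<2$ (Theorem 5.1). Neither the exponent nor the constant $2$ can be improved (Example 5.5). Under S1 alone we obtain a sufficient condition for (L), which contains [7, Thm. 5.1] (Theorem 4.2 and Corollary 4.3).

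The linear rates for non-convex penalties in [1, 7, 8, 15] assume the injectivity of $A$ on $\ell^2(\Omega)$ or stronger range conditions. More is known for convex penalties. For $\ell^1$ regularisation, necessary and sufficient conditions were found in [9]; rates without source conditions and without injectivity were derived in [4] and [3], respectively. In finite dimensions, the usual sufficient conditions amount to a sharp minimum [2].

The closest work is that of Nghia, Pham, and Vo [13], continued in [14]. They characterise linear convergence for continuous convex penalties in finite dimensions by a tangent cone condition and show that sharp minima are not necessary. Their proof uses convex duality, and cancellation cannot occur for convex $\phi$. We are not aware of an earlier characterisation for a general class of non-convex separable penalties.

In the first three examples, Corollary 4.3 yields (L) for **every** bounded $A$, as soon as $x^\dagger$ is sparse and the unique $\mathcal R$-minimising solution.

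**Example 2.1 (Concave Penalties).** Take $\phi(t)=|t|^p$ with $0<p<1$, or $\phi(t)=\log(1+|t|)$. The latter is Example 2.2 of [7], to which the rate theorem there does not apply. ■

**Example 2.2 (Non-convex Elastic Net).** Take $\phi(t)=|t|^p+\beta t^2$ with $0<p<1$ and $\beta>0$. ■

**Example 2.3 ($\ell^0$ with a Convex Term).** Take $\phi(0)=0$ and $\phi(t)=1+\rho(t)$ for $t\ne0$, where $\rho\colon\mathbb R\to[0,\infty)$ is convex and coercive. ■

**Example 2.4 (Flat Minima).** In Example 2.3 let $\rho(t)=2(t-1)^{2k}$, $\Lambda=\{1,2\}$, $w_\lambda=1$, $Ax=x_1+x_2$, and $y=2$. Then $\mathcal R(1+b,1-b)$ equals $2+4b^{2k}$ for $b\ne\pm1$, and $3$ for $b=\pm1$. Hence (L) holds for $x^\dagger=(1,1)$. Yet no inequality
$$c\|x-x^\dagger\|\le\mathcal R(x)-\mathcal R(x^\dagger)+C\|Ax-y\|$$
with $c>0$, on which the proof in [7] is based, is valid near $x^\dagger$. ■

## 3 Local Properties of the Regularisation Functional

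In this section we assume that S2 holds and that $x^\dagger$ is a sparse $\mathcal R$-minimising solution, not necessarily unique. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\pi_\Omega$ is the projection onto $\ell^2(\Omega)$.

We use Hoffman's bound [11] in the following form. If $F$ is a polyhedral cone in a finite-dimensional space and $B$ is a linear map on that space, then $\operatorname{dist}(p,F\cap\ker B)\le C\|Bp\|$ for all $p\in F$.

**Lemma 3.1 (Source Condition).** *If both sides of $0$ are steep, then (2) holds for some $\omega\in Y$.*

*Proof.* Condition (2) is void outside $\Omega$. It therefore states that $\pi_\Omega A^*\omega$ lies in
$$Q=\{\xi\in\ell^2(\Omega):\sigma\xi_\lambda\le w_\lambda\,d\phi(x_\lambda^\dagger;\sigma)\text{ for }\lambda\in\Omega,\ \sigma=\pm1\}.$$
By S2, this is a non-empty product of closed intervals, and $\sup_{\xi\in Q}\langle\xi,v\rangle=d\mathcal R(v)$ for $v\in\ell^2(\Omega)$. The range of $\pi_\Omega A^*$ is the orthogonal complement $V^\perp$ of $V=\ker A\cap\ell^2(\Omega)$ in $\ell^2(\Omega)$.

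If $Q\cap V^\perp=\emptyset$, then $0$ can be strictly separated from the polyhedron $Q+V^\perp$. This gives $v\in V$ with $d\mathcal R(v)<0$. Under S2 the lower limits in $d\mathcal R(v)$ are limits. Hence $\mathcal R(x^\dagger+sv)<\mathcal R(x^\dagger)$ for small $s>0$, a contradiction. □

For the rest of the section let $\omega$ satisfy (2). Put $\xi=A^*\omega$ and
$$\psi_\lambda(t)=w_\lambda\bigl(\phi(x^\dagger_\lambda+t)-\phi(x^\dagger_\lambda)\bigr)-\xi_\lambda t,$$
so that
$$\mathcal R(x^\dagger+h)-\mathcal R(x^\dagger)=\langle\omega,Ah\rangle+\sum_\lambda\psi_\lambda(h_\lambda)\qquad\text{for }h\in\ell^2.\tag{3}$$
Call a sign $\sigma$ *flat* for $\lambda$ if equality holds in (2). Let $\Gamma$ be the set of indices having a flat sign. Let $F$ be the cone of all $p\in\ell^2$ such that $\operatorname{sgn}p_\lambda$ is flat for $\lambda$ whenever $p_\lambda\ne0$. Every $h\in\ell^2$ splits as $h=p+n$, where $p\in F$ collects the coefficients with flat sign and $n$ the others.

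**Lemma 3.2 (Local Structure).** *The set $\Gamma$ is finite, and the critical directions form the polyhedral cone $K=F\cap\ker A$. For $\lambda\in\Gamma$ there are functions $g_\lambda$, analytic near $0$ with $g_\lambda(0)=g_\lambda'(0)=0$, such that $f(p)=\sum_{\lambda\in\Gamma}g_\lambda(p_\lambda)$ satisfies*
$$\sum_\lambda\psi_\lambda(h_\lambda)\ge f(p)+c_1\|n\|_{\ell^1}\tag{4}$$
*for some $c_1>0$ and all sufficiently small $h=p+n$. Equality holds if $n=0$.*

*Proof.* All but finitely many $\lambda$ satisfy $\lambda\notin\Omega$ and $|\xi_\lambda|\le c_0/2$. By (1), these indices have no flat sign, and $\psi_\lambda(t)\ge c_0|t|/2$ for $|t|\le1$. For each remaining index and each non-flat sign $\sigma$, we have $\liminf_{s\to0^+}\psi_\lambda(\sigma s)/s>0$. Thus $\psi_\lambda(t)\ge c_1|t|$ for small $t$ of non-flat sign, uniformly in $\lambda$.

A flat sign belongs to an analytic side. If both signs are flat, then $\phi$ has no corner at $x^\dagger_\lambda$ and is therefore analytic there. In either case, $\psi_\lambda$ agrees for small arguments of flat sign with one analytic function $g_\lambda$, and $g_\lambda(0)=g'_\lambda(0)=0$. This proves (4).

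Finally, $Av=0$ implies
$$d\mathcal R(v)=\sum_\lambda\bigl(w_\lambda\,d\phi(x^\dagger_\lambda;v_\lambda)-\xi_\lambda v_\lambda\bigr).$$
All terms are non-negative by (2), and they all vanish precisely if $v\in F$. □

Write $g_\lambda(t)=b_\lambda t^{m_\lambda}+O(|t|^{m_\lambda+1})$ with $b_\lambda\ne0$ and $m_\lambda\ge2$, or set $m_\lambda=\infty$ if $g_\lambda\equiv0$. For $v\in K\setminus\{0\}$ we then have $m(v)=\min\{m_\lambda:v_\lambda\ne0\}$ and, if this is finite,
$$q(v)=\sum_{m_\lambda=m(v)}b_\lambda v_\lambda^{m(v)}.$$
By (3) and Lemma 3.2,
$$f(u)=\mathcal R(x^\dagger+u)-\mathcal R(x^\dagger)\ge0\qquad\text{for small }u\in K,\tag{5}$$
and hence $q(v)\ge0$.

Let $m$ be the least order of a cancelling direction, with $m=\infty$ if none exists. Then $q(v)>0$ whenever $m(v)<m$. For $m=\infty$ and $0\le\varrho<1$ we set $\varrho^m=\varrho^{m-1}=0$.

**Lemma 3.3 (Gradient Estimate).** *For all sufficiently small $u\in K$,*
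$$\|\nabla f(u)\|^2\le C\bigl(f(u)+\|u\|^m\bigr).$$

*Proof.* Let $J$ be the finite set of values $m_\lambda$ that are smaller than $m$. For $j\in J$ define
$$N_j(u)=\sum_{m_\lambda=j}|u_\lambda|,\qquad M_j(u)=\sum_{m_\lambda<j}|u_\lambda|,\qquad q_j(u)=\sum_{m_\lambda=j}b_\lambda u_\lambda^j,$$
and $K_j=\{u\in K:M_j(u)=0\}$. If $u\in K_j$ and $N_j(u)>0$, then $m(u)=j<m$, so $q_j(u)>0$. The projection of $K_j$ onto the coordinates with $m_\lambda=j$ is a polyhedral cone and thus closed. Compactness and homogeneity give $q_j\ge cN_j^j$ on $K_j$.

For $u\in K$, Hoffman's bound provides $u'\in K_j$ with $\|u-u'\|\le CM_j(u)$. The values of $q_j-cN_j^j$ at $u$ and $u'$ differ by at most $CM_j(u)\bigl(N_j(u)+M_j(u)\bigr)^{j-1}$. By Young's inequality,
$$q_j(u)\ge\tfrac c2N_j(u)^j-CM_j(u)^j.$$

Let $S=\sum_{j\in J}N_j(u)^j$. For small $u$ we have
$$M_j(u)^j\le C\sum_{i\in J,\ i<j}N_i(u)^j\le C\|u\|S .$$
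The Taylor remainders of the $g_\lambda$ with $m_\lambda<m$ are also bounded by $C\|u\|S$, and the other $g_\lambda(u_\lambda)$ are bounded by $C\|u\|^m$. Summation yields
$$f(u)\ge\bigl(\tfrac c2-C\|u\|\bigr)S-C\|u\|^m .$$
Hence $S\le C(f(u)+\|u\|^m)$ for small $u$. Since $m_\lambda\ge2$, we also have $|g'_\lambda(u_\lambda)|^2\le C|u_\lambda|^{m_\lambda}$. Thus $\|\nabla f(u)\|^2\le C(S+\|u\|^m)$, and the claim follows. □

For $z\in\ell^2$ and $\alpha>0$ define
$$E_{\alpha,z}(h)=\frac1\alpha\|A(h+z)\|^2+\sum_\lambda\psi_\lambda(h_\lambda).$$
Expanding the square and using (3), we find
$$\mathcal T_\alpha\bigl(x^\dagger+h,\ y-Az+\tfrac\alpha2\omega\bigr)=\alpha E_{\alpha,z}(h)+\text{const},\tag{6}$$
where the last term does not depend on $h$.

**Proposition 3.4 (Lower Estimate).** *There are $C,\varepsilon>0$ with the following property. Let $z\in F$ satisfy $m_\lambda\ge m$ on $\operatorname{supp}(z)$, let $0<\alpha\le\varepsilon$, and let $\varrho:=\|h\|+\|z\|\le\varepsilon$. Then*
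$$E_{\alpha,z}(h)\ge-C(\alpha+\|z\|)\,\varrho^{m-1}.$$

*Proof.* Split $h=p+n$ and put $r=\|A(h+z)\|$. By (4) we may assume that $n\in\ell^1$. The assumption on the support of $z$ gives
$$f(p)\ge f(p+z)-C\|z\|\varrho^{m-1}.$$
Let $u$ be the metric projection of $p+z$ onto $K$, and let $d=\|p+z-u\|$. Then $\|u\|\le\varrho$ and $d\le\varrho$. Since $p+z\in F$, Hoffman's bound shows that
$$d\le C\|A(p+z)\|\le C(r+\|n\|_{\ell^1}).$$
By Taylor's formula, $f(p+z)\ge f(u)-d\|\nabla f(u)\|-Cd^2$. Using $\|\nabla f(u)\|\le C\varrho$, Young's inequality, and Lemma 3.3, we obtain
$$d\|\nabla f(u)\|\le\frac{r^2}{2\alpha}+C\alpha\bigl(f(u)+\varrho^m\bigr)+C\varrho\|n\|_{\ell^1}.$$
Moreover, $d^2\le Cdr+C\varrho\|n\|_{\ell^1}$, and therefore $d^2\le Cr^2+C\varrho\|n\|_{\ell^1}$. Together with (4), these estimates give
$$E_{\alpha,z}(h)\ge\Bigl(\frac1{2\alpha}-C\Bigr)r^2+(c_1-C\varrho)\|n\|_{\ell^1}+(1-C\alpha)f(u)-C\alpha\varrho^m-C\|z\|\varrho^{m-1}.$$
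In view of (5), the first three terms are non-negative if $\varepsilon$ is small. □

## 4 Linear Convergence

This section uses neither S2 nor the source condition. The idea is that a regularised solution has minimal penalty among all sequences with the same image under $A$. We show that an error of more than linear size would contradict this.

**Definition 4.1.** A sparse sequence $v\ne0$ is a *direction of ascent* if there is $\varepsilon>0$ such that
$$\sum_{\lambda\in\operatorname{supp}(v)}w_\lambda\phi\bigl(x^\dagger_\lambda+s(u_\lambda-v_\lambda/2)\bigr)<\sum_{\lambda\in\operatorname{supp}(v)}w_\lambda\phi(x^\dagger_\lambda+su_\lambda)\tag{7}$$
whenever $0<s<\varepsilon$, $|u_\lambda-v_\lambda|<\varepsilon$ on $\operatorname{supp}(v)$, and the right hand side is finite.

**Theorem 4.2 (Linear Convergence).** *Assume that C1, C2, C3′, and S1 hold, and that $x^\dagger$ is sparse and the unique $\mathcal R$-minimising solution. If every non-zero critical direction is sparse and a direction of ascent, then (L) holds.*

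*Proof.* Suppose that (L) fails. Then there are $\alpha_k\to0$ and $\delta_k$ with $\delta_k^2/\alpha_k\to0$, data with $\|y^{(k)}-y\|\le\delta_k$, and minimisers $x^{(k)}=x^\dagger+h^{(k)}$ of $\mathcal T_{\alpha_k}(\cdot,y^{(k)})$ such that
$$s_k:=\|h^{(k)}\|_{\ell^1}\ge k\bigl(\alpha_k+\delta_k^2/\alpha_k\bigr).$$
The numbers $s_k$ are finite by (1). Each of $\alpha_k$, $\delta_k^2/\alpha_k$, and $\delta_k$ is $o(s_k)$, and $h^{(k)}\to0$ in $\ell^2$.

By S1 and (1), there is $L>0$ such that, for large $k$,
$$\mathcal R(x^{(k)})-\mathcal R(x^\dagger)\ge c_0s_k-(c_0+L)\|\pi_\Omega h^{(k)}\|_{\ell^1}\ge-Ls_k.\tag{8}$$
Comparison of $x^{(k)}$ with $x^\dagger$ yields
$$\|Ax^{(k)}-y^{(k)}\|^2+\alpha_k\bigl(\mathcal R(x^{(k)})-\mathcal R(x^\dagger)\bigr)\le\delta_k^2 .$$
Consequently,
$$\mathcal R(x^{(k)})-\mathcal R(x^\dagger)\le o(s_k),\qquad\|Ah^{(k)}\|\le\delta_k+(\delta_k^2+L\alpha_ks_k)^{1/2}=o(s_k).\tag{9}$$
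From (8) and (9) we get $\|\pi_\Omega h^{(k)}\|_{\ell^1}\ge cs_k$ for large $k$. As $\Omega$ is finite, this implies $s_k\to0$.

After passing to a subsequence, $v^{(k)}=h^{(k)}/s_k$ converges weakly in $\ell^2$ to some $v$. Then $\pi_\Omega v\ne0$, and $Av=0$ by (9). For every $\lambda$,
$$\liminf_k\frac{\phi(x^\dagger_\lambda+s_kv^{(k)}_\lambda)-\phi(x^\dagger_\lambda)}{s_k}\ge d\phi(x^\dagger_\lambda;v_\lambda).$$
For $v_\lambda\ne0$ this follows from the definition of $d\phi$, and for $v_\lambda=0$ from S1. The quotients are non-negative outside $\Omega$, so Fatou's lemma and (9) give $d\mathcal R(v)\le0$.

Thus $v$ is critical and, by assumption, a direction of ascent. For large $k$ we may apply (7) with $s=s_k$ and $u=v^{(k)}$. It shows that $\mathcal R(x^{(k)}-s_kv/2)<\mathcal R(x^{(k)})$. Since $Av=0$, this contradicts the minimality of $x^{(k)}$. □

Call $\phi$ *convex* (*concave*) *on the side $\sigma$ of $t$* if $s\mapsto\phi(t+\sigma s)$ is finite and convex (concave) on some interval $[0,\varepsilon]$.

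**Corollary 4.3.** *Assume that C1, C2, C3′, and S1 hold, and that $x^\dagger$ is sparse and the unique $\mathcal R$-minimising solution. Each of the following conditions implies (L).*

1. *Both sides of $0$ are steep, and $A$ is injective on $\ell^2(\Omega)$.*
2. *$\phi$ is concave on every non-steep side of every $x^\dagger_\lambda$, $\lambda\in\Lambda$.*
3. *Both sides of $0$ are steep, and $\phi$ is convex on every non-steep side of every $x^\dagger_\lambda$, $\lambda\in\Omega$.*
4. *Both sides of $0$ are steep, and $\phi$ is of class $C^4$ near $x^\dagger_\lambda$ with $\phi^{(4)}(x^\dagger_\lambda)<0$ for every $\lambda\in\Omega$.*

*Proof.* Let $v\ne0$ be critical. If both sides of $0$ are steep, then $v\in\ell^2(\Omega)$. In Case 1, no such $v$ exists.

In Case 2, since $x^\dagger$ takes finitely many values and $v$ is bounded, concavity gives
$$\mathcal R(x^\dagger+sv)\le\mathcal R(x^\dagger)+s\,d\mathcal R(v)\le\mathcal R(x^\dagger)$$
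for small $s>0$. This contradicts uniqueness, so again no such $v$ exists.

In Case 3, the numbers $u_\lambda-v_\lambda/2$ and $v_\lambda$ have the same sign for $u$ near $v$ and $\lambda\in\operatorname{supp}(v)$. Increments of a convex function increase, so for small $s>0$
$$\phi(x^\dagger_\lambda+su_\lambda)-\phi\bigl(x^\dagger_\lambda+s(u_\lambda-v_\lambda/2)\bigr)\ge\phi(x^\dagger_\lambda+sv_\lambda/2)-\phi(x^\dagger_\lambda).$$
The weighted sum of the right hand sides is $\mathcal R(x^\dagger+sv/2)-\mathcal R(x^\dagger)$, which is positive by uniqueness. This proves (7).

In Case 4, the function $G(s)=\mathcal R(x^\dagger+sv)$ has a minimum at $0$, and $G^{(4)}(0)<0$. Thus $G'(0)=0$. If $G''(0)$ vanished, minimality would force $G'''(0)=0$ and $G^{(4)}(0)\ge0$. Hence $G''(0)>0$. By Taylor's formula, the right hand side of (7) exceeds the left one by $s^2\bigl(\tfrac38G''(0)+O(\varepsilon)\bigr)$, which is positive for small $\varepsilon$.

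In each case Theorem 4.2 applies. □

**Remark 4.4.** The conditions C1–C4 of [7] imply C3′ and S1. Case 1 therefore contains [7, Thm. 5.1], with the error measured in $\ell^1$.

The normalisation of the error in the proof of Theorem 4.2 also appears in the convex setting of [13, Thm. 3.3]. The exchange inequality in Case 3 is the basic tool of the proximity theorems for separable convex programmes in [6, 10]. Case 2 builds on the familiar observation that, in finite dimensions, $\ell^p$-minimising solutions with $p<1$ use linearly independent columns (see [5]). ■

## 5 Necessary Conditions

**Theorem 5.1 (Slow Convergence).** *Assume that C1, C2, C3′, and S2 hold, that $x^\dagger$ is a sparse $\mathcal R$-minimising solution, and that $\omega$ satisfies (2). Suppose that some critical direction cancels. Then for every $\theta>0$ with $\theta\|\omega\|<2$ there are $\kappa,\delta_0>0$ such that*
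$$H_2(\alpha,\delta)\ge\kappa\sqrt\delta\qquad\text{whenever }0<\delta\le\delta_0\text{ and }0<\alpha\le\theta\delta .$$

*Proof.* We use the notation of Section 3. Let $v\in K$ be a cancelling direction of least order $m$. The numbers $b_\lambda v_\lambda^m$ with $m_\lambda=m$ sum to zero and do not all vanish. Hence there is an index $\mu$ with $m_\mu=m$ and $b_\mu v_\mu^m>0$.

Choose $\gamma>0$ with $\gamma|v_\mu|\|A\|\le1-\theta\|\omega\|/2$, and set
$$\tau=\gamma\delta,\qquad z=\tau v_\mu e_\mu\in F,\qquad y^\delta=y-Az+\tfrac\alpha2\omega .$$
Then $\|y^\delta-y\|\le\delta$. Let $x^\dagger+h$ minimise $\mathcal T_\alpha(\cdot,y^\delta)$. By (6), $h$ minimises $E_{\alpha,z}$.

For small $s\ge2\tau$ we have $sv-z\in F$ and $Av=0$, and therefore
$$E_{\alpha,z}(sv-z)=f(sv)-\int_{s-\tau}^sv_\mu\,g_\mu'(tv_\mu)\,dt\le C_2s^{m+1}-c_2\tau s^{m-1}$$
with constants $C_2,c_2>0$. Here we have used $q(v)=0$ and $b_\mu v_\mu^m>0$. The choice $s=(c_2\tau/(2C_2))^{1/2}$ is admissible for small $\delta$ and gives
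$$E_{\alpha,z}(h)\le-c\,\delta^{(m+1)/2}.$$

If $\|h\|\ge\sqrt\delta$, nothing is left to show. Otherwise Proposition 3.4 applies for small $\delta$. Since $\alpha+\|z\|\le C\delta$, it yields
$$c\,\delta^{(m+1)/2}\le C\delta\,(\|h\|+\|z\|)^{m-1}.$$
Thus $\|h\|\ge c\sqrt\delta-\gamma|v_\mu|\delta$, with $c$ independent of $\alpha$ and $\delta$. □

The first step of the next proof follows the principle that rates for the residual imply a variational inequality; compare [12]. The second step adapts the construction of a source element in [9].

**Proposition 5.2 (Sparsity and Source Condition).** *Assume that C1, C2, C3′, and S2 hold. Suppose that for all small $\alpha>0$ there are minimisers $x_\alpha$ of $\mathcal T_\alpha(\cdot,y)$ with $\|x_\alpha-x^\dagger\|\le C\alpha$. Then $x^\dagger$ is a sparse $\mathcal R$-minimising solution and satisfies the source condition.*

*Proof.* *Step 1.* Let $M(\alpha)=\mathcal T_\alpha(x_\alpha,y)/\alpha$. Inserting $x_\alpha$ into $\mathcal T_{\alpha/2}(\cdot,y)$ shows that
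$$M(\alpha/2)\le M(\alpha)+\|Ax_\alpha-y\|^2/\alpha\le M(\alpha)+C\alpha .$$
Hence $M(2^{-k}\alpha)\le M(\alpha)+2C\alpha$ for all $k$. By lower semi-continuity, $\liminf_kM(2^{-k}\alpha)\ge\mathcal R(x^\dagger)$. For all $x\in\ell^2$ and all small $\alpha$ we conclude that
$$\mathcal R(x^\dagger)-\mathcal R(x)\le\|Ax-y\|^2/\alpha+C\alpha .$$
Letting $\alpha\to0$ for solutions $x$ shows that $x^\dagger$ is $\mathcal R$-minimising. The choice $\alpha=\|x-x^\dagger\|$ gives
$$\mathcal R(x^\dagger)-\mathcal R(x)\le C\|x-x^\dagger\|\qquad\text{for }x\text{ near }x^\dagger.\tag{10}$$

Suppose that infinitely many coefficients of $x^\dagger$ have the sign $\sigma$. They tend to zero. If the side $\sigma$ of $0$ is steep, we apply (10) to $x=x^\dagger-x^\dagger_\lambda e_\lambda$. This gives $\phi(x^\dagger_\lambda)\le C|x^\dagger_\lambda|$ for all but finitely many of them, contradicting steepness.

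If the side is analytic, then by C3′ the derivative of $s\mapsto\phi(\sigma s)$ has a positive lower bound on some interval $[0,\varepsilon]$. Take $N$ of these coefficients with modulus at most $\varepsilon$, and move each towards zero by a sufficiently small $s>0$. Then (10) yields $cNs\le C\sqrt N s$, which is false for large $N$. Thus $x^\dagger$ is sparse.

*Step 2.* The elements $\omega_\alpha=2(y-Ax_\alpha)/\alpha$ are bounded. Along a sequence $\alpha\to0$ they converge weakly to some $\omega$. Fix $\lambda$ and write $t=x^\dagger_\lambda$, $t_\alpha=(x_\alpha)_\lambda$, and $\zeta_\alpha=(A^*\omega_\alpha)_\lambda$. Then $\zeta_\alpha\to\zeta:=(A^*\omega)_\lambda$. Comparing $x_\alpha$ with $x_\alpha+\tau e_\lambda$ gives
$$w_\lambda\bigl(\phi(t_\alpha+\tau)-\phi(t_\alpha)\bigr)\ge\zeta_\alpha\tau-\|A\|^2\tau^2/\alpha\qquad\text{for all }\tau\in\mathbb R.\tag{11}$$

We prove that $\zeta\le w_\lambda\,d\phi(t;1)$; the other half of (2) is symmetric. We may assume that the right side of $t$ is analytic.

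If $t_\alpha\ge t$ along a subsequence, then $\tau\to0^+$ in (11) gives $\zeta_\alpha\le w_\lambda\,d\phi(t_\alpha;1)$, and this bound converges to $w_\lambda\,d\phi(t;1)$.

Otherwise $t_\alpha<t$ eventually. Then the left side of $t$ cannot be steep, because (11) with $\tau=t-t_\alpha\le C\alpha$ would imply $\zeta_\alpha\to-\infty$. So it is analytic, and (11) shows that $\zeta_\alpha=w_\lambda\phi'(t_\alpha)$. By S2,
$$\zeta=-w_\lambda\,d\phi(t;-1)\le w_\lambda\,d\phi(t;1).\qquad\square$$

**Theorem 5.3 (Characterisation of Linear Convergence).** *Let $x^\dagger$ be a solution of $Ax=y$ with $\mathcal R(x^\dagger)<\infty$, and assume that C1, C2, C3′, and S2 hold. Then the following are equivalent.*

1. *The estimate (L) holds.*
2. *For every $\theta>0$ we have $H_2(\theta\delta,\delta)=O(\delta)$ as $\delta\to0$.*
3. *$x^\dagger$ is sparse, it is the unique $\mathcal R$-minimising solution, it satisfies the source condition (2), and no critical direction cancels.*

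*Proof.* The implication $1\Rightarrow2$ follows from $H_2\le H_1$.

Assume Item 2. By Proposition 5.2, $x^\dagger$ is a sparse $\mathcal R$-minimising solution, and (2) holds for some $\omega$. Fix $\theta>0$ with $\theta\|\omega\|<2$. By Theorem 5.1, no critical direction cancels, that is, $m=\infty$.

It remains to prove uniqueness. Let $\alpha=\theta\delta$ and $y^\delta=y+\alpha\omega/2$, so that $\|y^\delta-y\|\le\delta$. By (6) and Item 2, every minimiser $h$ of $E_{\alpha,0}$ satisfies $\|h\|\le C\delta$. For small $\delta$, Proposition 3.4 therefore gives $\min E_{\alpha,0}\ge0$. If $x'$ is any $\mathcal R$-minimising solution, then $E_{\alpha,0}(x'-x^\dagger)=0$ by (3). Thus $x'-x^\dagger$ minimises $E_{\alpha,0}$, and $\|x'-x^\dagger\|\le C\delta$ for all small $\delta$. Hence $x'=x^\dagger$.

Now assume Item 3, and let $v\ne0$ be critical. By Lemma 3.2, $v$ is sparse and lies in $K$. If $m(v)$ were infinite, then $f(sv)=0$ for small $s>0$, and (5) would contradict uniqueness. So $j:=m(v)$ is finite and $q(v)>0$. Since $\langle\xi,v\rangle=\langle\omega,Av\rangle=0$, the right hand side of (7) minus the left one equals
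$$\sum_{\lambda\in\operatorname{supp}(v)}\Bigl(g_\lambda(su_\lambda)-g_\lambda\bigl(s(u_\lambda-v_\lambda/2)\bigr)\Bigr)=s^j\bigl((1-2^{-j})\,q(v)+O(\varepsilon)\bigr).$$
This is positive for small $\varepsilon$. Thus $v$ is a direction of ascent, and Theorem 4.2 yields (L). □

In the setting of [7], Lemma 3.1 supplies the source condition. Theorems 5.1 and 5.3 then give the following alternative.

**Corollary 5.4 (Dichotomy).** *Assume that C1, C2, C3′, and S2 hold, that both sides of $0$ are steep, and that $x^\dagger$ is sparse and the unique $\mathcal R$-minimising solution. If no critical direction cancels, then (L) holds. Otherwise there is $\kappa>0$ with $H_2(\alpha,\delta)\ge\kappa\sqrt\delta$ for all sufficiently small $\delta$ and $\alpha/\delta$.*

**Example 5.5 (Sharpness).** Let $\Lambda=\{1,2\}$, $w_\lambda=1$, $Ax=x_1+x_2$, and $y=2$. Set $\phi(0)=0$ and
$$\phi(t)=1-\tfrac12(t-1)+(t-1)^3+(t-1)^4\qquad\text{for }t\ne0 .$$
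The polynomial is bounded below by $1/2$. Hence C1, C2, C3′, and S2 hold, and both sides of $0$ are steep. The value $\mathcal R(1+b,1-b)$ is $2+2b^4$ for $b\ne\pm1$, and $5/2$ for $b=\pm1$. Thus $x^\dagger=(1,1)$ satisfies all assumptions of [7, Thm. 5.1] except injectivity.

The source element is $\omega=-1/2$, and $v=(1,-1)$ cancels with order $3$. Theorem 5.1 gives $H_2(\theta\delta,\delta)\ge\kappa\sqrt\delta$ for $\theta<4$ and small $\delta$.

For an upper bound, let $\alpha=\theta\delta$ with any fixed $\theta>0$, and write a minimiser as $(1+a+b,\,1+a-b)$. Then $a,b\to0$ as $\delta\to0$, uniformly in the data. Near $x^\dagger$,
$$\mathcal R=2-a+2a^3+2a^4+(6a+12a^2)b^2+2b^4 .$$
Optimality with respect to $a$ and $b$ yields
$$a=\frac{y^\delta-y}{2}+\frac\alpha8\bigl(1+o(1)\bigr),\qquad b^2=\max\bigl\{0,\,-\tfrac32a-3a^2\bigr\}.$$
Hence $a=O(\delta)$ and $b=O(\sqrt\delta)$. If $\theta>4$, then $a>0$ and $b=0$ for small $\delta$.

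The worst case error is therefore exactly of order $\sqrt\delta$ for $\theta<4$, and it is $O(\delta)$ for $\theta>4$. So the exponent and the bound $\theta\|\omega\|<2$ in Theorem 5.1 are sharp. Moreover, Item 2 of Theorem 5.3 cannot be weakened to a single value of $\theta$.

Finally, compare Example 2.4 with $k=2$. There the penalty also grows like $b^4$ on the solution set, but (L) holds. The order of this growth therefore does not determine the rate. ■

## 6 Summary

For separable penalties satisfying C1, C2, C3′, and the piecewise analyticity condition S2, we have characterised the linear error estimate of Tikhonov regularisation. Sparsity, uniqueness, and a source condition are necessary. Together with the absence of cancellation along critical directions, which takes the place of restricted injectivity, they are also sufficient. If cancellation is the only obstruction, the worst case error is at least of order $\sqrt\delta$ for all small ratios $\alpha/\delta$.

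The sufficient condition of Theorem 4.2 needs only the one-sided bound S1 in place of S2. It shows that sparsity and uniqueness alone give a linear rate for the penalties of Examples 2.1–2.3. We have not proved a converse without S2, and we have determined the exact rate in the presence of cancellation only in Example 5.5.
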